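# Rough homoclinic tangles set a minimum coupling budget for open-loop temporal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that changes in time can synchronize oscillators with less coupling than any static network needs. We ask whether the coupling budget per node can be pushed to zero. Along a single saddle orbit of the damped Duffing oscillator it can. We prove that homoclinic chaos prevents this in the following setting. The nodes are analytic invertible maps or analytic periodically driven flows. They have a saddle with one unstable direction whose homoclinic tangle is *rough*, a non-analyticity condition on the stable and unstable directions. The network is open loop and its Laplacian obeys a fixed norm bound. This bound is arbitrary for flows, can be dropped for flows with dissipative linear coupling, and must be small enough for maps. Then there is a positive budget per node below which the linearized synchronization error grows exponentially, in mean square over initial states. This budget is independent of the network size and the switching schedule, and the Laplacians need not commute. We verify roughness for weakly driven and damped Duffing oscillators and for almost all orientation-preserving Hénon maps in the Devaney–Nitecki region.

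## I. Introduction

Keeping oscillators in step takes coupling, which is often in short supply. For static networks, the least amount needed is well understood. The master stability function [1] reduces stability to a condition on the Laplacian eigenvalues, and the best networks are those whose nonzero eigenvalues coincide [2]. Chaotic nodes therefore need a fixed coupling strength per node, however large the network.

Zhang and Strogatz [3] showed that a network following a preset schedule can synchronize below this threshold. Their design uses commuting Laplacians, as in Ref. [4]. They asked whether noncommuting or random networks can do better, and whether an optimum exists. Behind these questions lies a more basic one: once all sizes and schedules are allowed, does any positive threshold survive?

Existing results do not settle this. Fast switching reduces to the static problem [5]. At finite switching rates, Jeter *et al.* [6] find stability windows for saddle-focus oscillators by approximating the variational equations with constant coefficients. The closest result to ours is by Niu *et al.* [7], who bound the contraction that schedules can extract from a given supply of resources. They assume that the linearized coupling is a multiple of the identity, so that node growth and network contraction factorize.

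With other coupling functions, the network can also rotate perturbations from growing directions into decaying ones, which can be far cheaper than damping them. Coupling that responds to the node states has synchronized Lorenz oscillators, in simulations, at 1% of the static threshold [8].

Here we prove that a positive threshold survives for open-loop networks. The result covers analytic invertible maps and driven flows with a rough homoclinic tangle, under the amplitude conditions of Sec. II. It concerns linear stability in the mean-square and worst-case senses. We know of no earlier bound of this kind for general coupling functions.

The cheap rotation of perturbations is the mechanism of the Mañé–Bochi theorem [9], and roughness is related to the twisting condition of Bonatti and Viana [10]. Known results that keep Lyapunov exponents from collapsing treat a fixed dimension and assume invariant holonomies [11] or independent random factors [12]. None of these features is available here. Our proof combines Rugh's operators for analytic hyperbolic maps [13] with complex interpolation, in the spirit of Stein [14] and Herman [15].

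## II. Oscillator networks with a coupling budget

We consider $n\ge2$ nodes with states in $\mathbb R^d$, $d\geq 2$, evolving in continuous or discrete time:

$$\dot{\mathbf x}_i=F(\mathbf x_i,t)-\sum_jL_{ij}(t)H(\mathbf x_j),\tag{1}$$

$$\mathbf x_i(t+1)=F(\mathbf x_i(t))-\sum_jL_{ij}(t)H(\mathbf x_j(t)).\tag{2}$$

The functions $F$ and $H$ are real analytic. In Eq. (1), $F$ is periodic in $t$, with the period scaled to one. We assume that the one-step map $f$ of an isolated node is a diffeomorphism of $\mathbb R^d$. Throughout, $p$ is a hyperbolic periodic point of $f$ with one unstable direction, and $\lambda>0$ is its positive Lyapunov exponent.

The Laplacian is $L_{ij}=\delta_{ij}\sum_kA_{ik}-A_{ij}$. The weights $A_{ij}(t)$ are real, measurable and locally bounded. The network is *open loop*, meaning that the weights do not depend on the node states. With $N=n-1$, define

$$\sigma(t)=\frac1N\sum_{i\ne j}|A_{ij}(t)|,\qquad \bar\sigma_t=\frac1t\int_0^t\sigma(t')\,dt',\qquad \bar\sigma=\limsup_{t\to\infty}\bar\sigma_t,$$

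with sums in place of integrals for maps. We call $\bar\sigma$ the *budget*. For nonnegative weights with a constant total, it is the coupling strength of Ref. [3].

Let the columns of $Q$ be an orthonormal basis of $(1,\dots,1)^\perp$, and put $\hat L=Q^{\mathsf T}LQ$. Transverse perturbations of a synchronous trajectory $s(t)$ obey

$$\dot\eta=\big[\mathbb 1_N\otimes DF(s,t)-\hat L(t)\otimes DH(s)\big]\eta,\tag{3}$$

or its discrete analog. Write $U_{t',t}(s)$ for the propagator from $t$ to $t'$ when the state at time $t$ is $s$, and put $U_t=U_{t,0}$.

For a ball $V$ centered at $p$, we measure growth by

$$\Gamma_q=\liminf_{t\to\infty}\frac1t\ln\Big(\int_V\|U_t(s)\|^q\,ds\Big)^{1/q},$$

with a supremum when $q=\infty$. Thus $\Gamma_\infty$ is the worst-case exponent. If $\Gamma_2>0$, the mean-square error grows exponentially for a uniformly random state in $V$ and an isotropic infinitesimal perturbation.

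We treat three classes of networks.

- **(a)** Equation (1) with $\|L(t)\|\le B$, where $B$ is any fixed constant.
- **(b)** Equation (1) with $H$ linear, symmetric and positive semidefinite, and with $L+L^{\mathsf T}$ positive semidefinite. This includes all undirected networks with nonnegative weights, with no bound on their amplitude.
- **(c)** Equation (2) with $\|L(t)\|\le B$, where $B$ times the spectral radius of $DF^{-1}DH$ is less than one on the orbit of $p$.

Some restriction is necessary for maps. If $H=F$, an edge of weight one makes a node copy another exactly, so finitely many steps synchronize the network forever.

The proof uses the network only through the following estimates. Here $\|\cdot\|_1$ is the trace norm and $\sigma_t$ is the amount spent between the integer times $t$ and $t+1$.

**Lemma 1.** *Fix one of the three classes. The map $f$ and all $U_{t+1,t}$ extend holomorphically to one complex neighborhood $\mathcal N$ of $\mathbb R^d$. On each compact subset of $\mathcal N$,*

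$$\|U_{t+1,t}\|\le K,\qquad \|U_{t+1,t}-\mathbb 1_N\otimes Df\|_1\le KN\sigma_t.\tag{4}$$

*On the orbit of $p$,*

$$|\det U_{t+1,t}|\ge|\det Df|^Ne^{-KN\sigma_t}.\tag{5}$$

*The constant $K$ is independent of $n$, $t$ and the network.*

*Proof.* Since Eq. (3) is linear, $\mathcal N$ depends only on $F$ and $H$. The identity $L=\sum_{i\neq j} A_{ij}e_i(e_i-e_j)^{\mathsf T}$ gives $\|\hat L\|_1\le\sqrt2N\sigma(t)$.

In classes (a) and (b), the Hermitian part of $-\hat L\otimes DH$ is bounded above independently of the network. Gronwall's inequality therefore bounds the propagator over every subinterval of a step. Duhamel's formula then gives the second part of Eq. (4), and Liouville's formula gives Eq. (5).

In class (c), Eq. (4) is immediate. The eigenvalues $z_i$ of $\hat L\otimes DF^{-1}DH$ have moduli bounded by a constant less than one, and $\sum|z_i|\le CN\sigma_t$. Hence $\prod|1-z_i|\ge e^{-KN\sigma_t}$. ∎

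## III. A budget that no schedule can undercut

A natural approach to a lower bound is to examine one unstable periodic orbit. This fails. Consider Duffing oscillators,

$$\ddot x+\delta\dot x-x+x^3=\gamma\cos\Omega t,\tag{6}$$

coupled by springs, so that $H(x,\dot x)=(0,x)$.

**Proposition 1.** *Let $\delta>0$ and let $p$ be a saddle fixed point of the period map of Eq. (6). For $B$ large enough and every $n$, class (a) contains networks with nonnegative weights and arbitrarily small budget whose transverse exponent along the orbit of $p$ is $-\delta/2$.*

*Proof.* Use the complete graph with weights $\sigma(t)/n$. Each mode obeys
$$\ddot\eta+\delta\dot\eta+[3x_p(t)^2-1+\sigma(t)]\eta=0.$$
For $\sigma(t)\equiv B$ large, Sturm comparison shows that solutions turn in the $(\eta,\dot\eta)$ plane at a higher mean rate than the uncoupled solutions. So the solution starting in the unstable Floquet direction meets the uncoupled stable direction at some time $\tau$.

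Switch the coupling off at time $\tau$, and repeat this schedule with a period $P$ that is a multiple of the driving period. In the Floquet basis, the unstable diagonal entry of the monodromy matrix vanishes. Its trace is thus $O(e^{-(\lambda+\delta)P})$, while its determinant is $e^{-\delta P}$. For large $P$ the eigenvalues are complex conjugates of modulus $e^{-\delta P/2}$. The budget is $B\tau/P$. ∎

For the linear saddle $\ddot x+\delta\dot x-x=0$, the same schedule stabilizes all trajectories at once. It succeeds because the directions to be exchanged are known in advance. In a homoclinic tangle, these directions can depend on the state too irregularly for a cheap schedule to follow.

To make this precise, pass to an iterate of $f$ that fixes $p$, and let $W^u$ and $W^s$ be its unstable and stable manifolds. Along a transverse homoclinic orbit $(z_k)_{k\in\mathbb Z}$, write $E^u(z_k)$ and $E^s(z_k)$ for their tangent spaces.

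**Definition.** The tangle of $p$ is *rough* if both of the following hold.

1. For each nonzero analytic germ $\xi:(W^s,p)\to(\mathbb R^d)^*$, some transverse homoclinic orbit has $\xi(z_k)E^u(z_k)\neq0$ for infinitely many $k>0$.
2. For each nonzero analytic germ $\zeta:(W^u,p)\to\mathbb R^d$, some transverse homoclinic orbit has $\zeta(z_k)\notin E^s(z_k)$ for infinitely many $k<0$.

Taking real and imaginary parts extends both conditions to complex-valued germs. Roughness is a property of an isolated node, and Sec. VI gives tests for it.

**Theorem 1.** *Let $p$ be a saddle with one unstable direction, exponent $\lambda$ and a rough tangle. Fix $V$ and one of the classes (a)–(c). For every $\varepsilon>0$ there is a constant $C_\varepsilon>0$ such that every network in the class, of any size, satisfies*

$$\Gamma_q\ \ge\ \Big(1-\frac1q\Big)\lambda-\varepsilon-C_\varepsilon\bar\sigma\qquad(1\le q\le\infty).\tag{7}$$

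*In particular, there is $\sigma_*>0$, independent of $n$ and of the schedule, such that $\bar\sigma\le\sigma_*$ implies $\Gamma_2\ge\lambda/4$.*

Without coupling, trajectories that linger near $p$ contribute the rate $(1-1/q)\lambda$. The theorem says that a cheap network leaves nearly this much growth. It applies to each realization of a random network that is independent of the node states.

The scaling with $n$ is sharp. In class (b), suppose that $H$ is positive definite and that trajectories from $V$ stay in a bounded set. Then a static complete graph gives $\Gamma_\infty<0$ at a budget independent of $n$. The least average total weight needed for mean-square stability therefore lies between two positive multiples of $n$, and temporal design saves at most a constant factor.

The proof forms sums of propagators over many trajectories, with complex weights. Roughness lets us choose the weights so that, without coupling, the relative contraction rates near $p$ are multiplied by a complex number $\theta$. At $\theta=1$ only the saddle contributes, and its volume contraction is known. At $\operatorname{Re}\theta=2$ volumes contract twice as fast, which a cheap network cannot prevent. By convexity, they hardly contract somewhere on $\operatorname{Re}\theta=0$. This forces growth along actual trajectories.

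## IV. The role of homoclinic excursions

### Branches

Fix $0<\varepsilon<\ln2$. Passing to an iterate of $f$ rescales time and preserves both roughness and Lemma 1. We may therefore assume that $p$ is fixed, with multipliers $\mu_1,\dots,\mu_d$ and $|\mu_1|=e^\lambda>8$. We may also assume that the stable part $S$ of $Df(p)$ has norm less than $1/8$.

Choose an analytic chart $\chi$ with coordinates $(x,y)\in\mathbb R\times\mathbb R^{d-1}$, in which the local unstable and stable manifolds are $y=0$ and $x=0$. We use the chart for points only, and tangent vectors keep their original components. Chart coordinates carry the maximum norm, and $\mathbb D$ is the closed complex polydisc of radius 2.

A *branch* $\omega$ of length $k$ is a pair of functions $(X,Y)$, holomorphic near $\mathbb D$ and real at real points, such that

$$f^k\big(X(x,y),y\big)=\big(x,Y(x,y)\big),\qquad |X|,|Y|\le\tfrac12\quad\text{on }\mathbb D,\tag{8}$$

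with all points of the orbit segments in $\mathcal N$. A branch labels each segment by its final unstable coordinate and its initial stable coordinate, as in Ref. [13].

Magnify the chart until $f$ is nearly linear and the real points of $\mathbb D$ lie in $V$. The implicit function theorem gives a *resting branch* $\omega_0$ of length one, with

$$|X|\le e^{\varepsilon-\lambda}|x|,\qquad |Y|\le|y|/4.\tag{9}$$

To follow a branch $\omega_1$ by a branch $\omega_2$, solve for the junction point:
$$u=X_2(x,v),\qquad v=Y_1(u,y).$$
By Cauchy's estimate, this is a contraction with constant $1/3$ on the polydisc of radius $1/2$. Its solution defines a branch $\omega_1\omega_2$ with $X=X_1(u,y)$ and $Y=Y_2(x,v)$. Differentiation gives

$$\partial_xX=\frac{\partial_xX_1\,\partial_xX_2}{1-\partial_yX_2\,\partial_xY_1}.\tag{10}$$

Let $J(\omega)$ be the supremum of $|\partial_xX|$ over $|x|\le1$, $|y|\le2$. Equations (9) and (10), with Cauchy's estimate, give

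$$J(\omega_1\omega_2)\le\tfrac98J(\omega_1)J(\omega_2),\qquad J(\omega_0^k)\le2e^{(\varepsilon-\lambda)k}.\tag{11}$$

Each transverse homoclinic orbit supplies further branches, which we call *excursions*. For all large $k$ and $k'$, there is a branch whose segment at $(x,y)=0$ runs from $z_{-k}$ to $z_{k'}$.

To construct it, fix $k_0$ so that $z_{-k_0}$ and $z_{k_0}$ lie on the local manifolds, inside the unit polydisc. By transversality, the equation in (8) for $f^{2k_0}$ has a solution $(X_*,Y_*)$ through this segment. It is defined on a polydisc of some radius $\delta_0$ and has values of modulus less than one. Attach $\omega_0^j$ before it and $\omega_0^{j'}$ after it. The two junctions satisfy

$$u_1=X_*(u_2,v_1),\quad v_2=Y_*(u_2,v_1),\quad v_1=Y_{\omega_0^j}(u_1,y),\quad u_2=X_{\omega_0^{j'}}(x,v_2).$$

For large $j,j'$, Eq. (9) shows that the right sides map the polydisc $\{|u_1|,|v_2|<2,\ |v_1|,|u_2|<\delta_0\}$ into a compact subset of itself. By the Schwarz lemma there is a unique attracting fixed point. It depends holomorphically on $(x,y)$ and defines the excursion.

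### Operators attached to branches

Let $G$ be a matrix function holomorphic near $\mathbb D$. Define an operator on square-summable sequences of vectors, indexed by $(a,b)\in\mathbb N_0\times\mathbb N_0^{d-1}$, through its blocks

$$\mathcal T[\omega,G]_{(a',b'),(a,b)}=[x^{a'}y^{b}]\ \big(\partial_xX\;X^aY^{b'}G\big).\tag{12}$$

The brackets extract a Taylor coefficient at zero. Write $|b|$ for the sum of the entries of $b$. In any matrix norm, Cauchy's estimate bounds the block by $C_\omega2^{-a-a'-|b|-|b'|}\sup_{\mathbb D}\|G\|$. In particular,

$$\|\mathcal T[\omega,G]\|_1\le C'_\omega\sup_{\mathbb D}\|G\|_1,\tag{13}$$

with a constant independent of the size of $G$.

These operators compose as the branches do:

$$\mathcal T[\omega_2,G_2]\,\mathcal T[\omega_1,G_1]=\mathcal T[\omega_1\omega_2,\ G_2(x,v)G_1(u,y)].\tag{14}$$

To see this, write the coefficients in $u$ and $v$ as integrals over circles of radius 2. Summing over the intermediate index produces the kernel
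$$\frac1{(u-X_2(x,v))\prod_i(v_i-Y_{1,i}(u,y))}.$$
Integration in $v$ sets $v=Y_1(u,y)$. The remaining integrand has one simple pole, at the junction. Its residue supplies the denominator of Eq. (10), which proves Eq. (14).

For $\omega_0^t$, the function $X$ vanishes at $x=0$ and $Y$ vanishes at $y=0$. The block (12) is therefore zero unless $a'\ge a$ and $|b'|\le|b|$. When both are equalities, it is
$$\mu_1^{-(a+1)t}\,[y^b](S^ty)^{b'}\,G(0).$$
Let $P_h$ project onto the indices with $a,|b|\le h$. Then $P_h\mathcal T[\omega_0^t,G]P_h$ is block triangular. On the range of $P_h$, its eigenvalues are

$$\big(\mu_1^{-1-a}\mu_2^{b_2}\cdots\mu_d^{b_d}\big)^t\,z,\qquad a,|b|\le h,\quad z\in\operatorname{spec}G(0),\tag{15}$$

counted with multiplicity.

Let $\Phi_\omega$ be the derivative of $f^k$ along a branch of length $k$, and put $\mathcal L=\mathcal T[\omega_0,\Phi_{\omega_0}]$. To describe its spectrum, we introduce three lists, all with multiplicity:

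- $\alpha_1\le\alpha_2\le\cdots$ are the numbers $a\lambda-\sum_{i\ge2}b_i\ln|\mu_i|$;
- $g_i=\lambda-\ln|\mu_i|\ge0$ for $1\le i\le d$;
- $w_1\le w_2\le\cdots$ are the sums $\alpha_j+g_i$.

Since $P_h\mathcal LP_h\to\mathcal L$ in norm, Eq. (15) shows that the nonzero eigenvalues of $\mathcal L$ have moduli $e^{-w_l}$. Here $0=w_1<w_2$, so the leading eigenvalue 1 is simple.

Let $e(x)=\partial_x\chi(x,0)$, which is tangent to $W^u$. Let $e^*(y)$ be the covector $dx$ at $(0,y)$, which annihilates the tangent space of $W^s$. Define a column $\psi$, supported on $b=0$, and a row $\psi^*$, supported on $a=0$, by

$$\sum_a\psi_{a,0}x^a=e(x),\qquad \sum_b\psi^*_{0,b}y^b=e^*(y).$$

The factor $\partial_xX$ in Eq. (12) cancels the stretching of $e$ and $e^*$ by $Df$. Hence $\mathcal L\psi=\psi$ and $\psi^*\mathcal L=\psi^*$. Since $\psi^*\psi=1$,

$$\mathcal L^k\to\psi\psi^*\quad\text{in norm}.\tag{16}$$

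### What the excursions generate

An *excursion operator* is an operator $\mathcal T[\omega,c\,\Phi_\omega]$, where $\omega$ is an excursion and $c$ is a scalar monomial. The next lemma is the only use of roughness.

**Lemma 2.** *Let $R>0$, let $\Pi$ be the spectral projection of $\mathcal L$ for the eigenvalues of modulus at least $e^{-R}$, and let $E$ be its range. As $\mathcal O$ runs over the excursion operators, the vectors $\Pi\mathcal O\psi$ span $E$, and the functionals $\psi^*\mathcal O\Pi$ span $E^*$.*

*Proof.* Columns supported on $a>h$ form an invariant subspace of $\mathcal L$. The norm of $\mathcal L$ on this subspace tends to zero as $h\to\infty$, so $\Pi$ annihilates it for large $h$. The same argument applies to rows supported on $|b|>h$. Thus a row $\xi=\xi\Pi$ involves only finitely many values of $a$, and a column $\zeta\in E$ involves only finitely many values of $b$.

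Let $\xi=\xi\Pi\ne0$, and let $a_*$ be its largest index $a$. The series $\xi_*(y)=\sum_b\xi_{a_*,b}y^b$ is a nonzero analytic covector field on $|y|<1$. By Eq. (12),

$$\xi\,\mathcal T[\omega,x^{a_*}\Phi_\omega]\,\psi=\partial_xX\;\xi_*(Y)\,\Phi_\omega\,e(X)\Big|_{(x,y)=0}.$$

Differentiating Eq. (8) shows that $\partial_xX\neq0$. For an excursion ending at $z_{k'}$, the vector $\Phi_\omega e(X)$ spans $E^u(z_{k'})$. By the first roughness condition, the expression is nonzero for some excursion. This proves the first claim.

Now let $0\ne\zeta\in E$. Choose $b_*$ with $|b_*|$ maximal such that $\zeta_*(x)=\sum_a\zeta_{a,b_*}x^a$ is nonzero. Then

$$\psi^*\,\mathcal T[\omega,y^{b_*}\Phi_\omega]\,\zeta=\partial_xX\;e^*(Y)\,\Phi_\omega\,\zeta_*(X)\Big|_{(x,y)=0}.$$

This vanishes exactly when $\zeta_*$ lies in $E^s$ at the start of the excursion. The second roughness condition proves the second claim. ∎

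We can now rescale the contraction rates. Write $s_1\ge s_2\ge\cdots$ for singular values.

**Lemma 3.** *For every $m$ there are an integer $T$ and a finite list of branches of length $T$, with scalar weights $c_\omega(\theta;x,y)$ that are entire in $\theta$ and holomorphic near $\mathbb D$, such that:*

1. *For $0\le\operatorname{Re}\theta\le2$, we have $\sum_\omega\sup_{\mathbb D}|c_\omega|\le e^{\varepsilon T}$. Each branch has $\frac98J(\omega)\le e^{(2\varepsilon-\lambda)T}$.*
2. *At $\theta=1$, the branch $\omega_0^T$ has weight one and all other weights vanish.*
3. *For $\operatorname{Re}\theta=2$, the operator $\mathcal Z(\theta)=\sum_\omega\mathcal T[\omega,c_\omega\Phi_\omega]$ satisfies $s_l(\mathcal Z)\le e^{(\varepsilon-2w_l)T}$ for all $l\le m$.*

*Proof.* Choose $0<\kappa<1/4$ with $2\kappa w_m<\varepsilon$, and then $R$ with $\kappa R>2w_m$. Put $\ell=\lfloor\kappa T\rfloor$ and $\tau=T-2\ell$. Constants in this proof are independent of $T$ and $\theta$.

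By Lemma 2, choose excursion operators $\mathcal O_i$ and $\mathcal I_j$ such that the $\Pi\mathcal O_i\psi$ form a basis of $E$ and the $\psi^*\mathcal I_j\Pi$ form a basis of $E^*$. Set
$$\mathcal S_{ij}=\mathcal O_i\mathcal L^{k_{ij}}\mathcal I_j,$$
where $k_{ij}$ makes the total length equal to $\tau$. By Eq. (16), these operators stay bounded as $T\to\infty$, and the $\Pi\mathcal S_{ij}\Pi$ converge to a basis of the linear maps on $E$.

Let $W$ act on $E$ as multiplication by $w$ on each generalized eigenspace whose eigenvalue has modulus $e^{-w}$. For large $T$, there are unique coefficients $\gamma_{ij}(\theta)$ with

$$\sum_{i,j}\gamma_{ij}(\theta)\,\Pi\mathcal S_{ij}\Pi=\mathcal L^\tau\big(e^{(1-\theta)\tau W}-1\big)\Pi.$$

They are entire and vanish at $\theta=1$. On the generalized eigenspaces for $w$, the norm of $\mathcal L^\tau$ is $O(T^Ce^{-w\tau})$. Thus $\gamma_{ij}=O(T^C)$, uniformly for $\operatorname{Re}\theta\ge0$.

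Define
$$\mathcal Z(\theta)=\mathcal L^\ell\Big(\mathcal L^\tau+\sum_{i,j}\gamma_{ij}(\theta)\mathcal S_{ij}\Big)\mathcal L^\ell.$$
By Eq. (14), this has the required form and satisfies statement 2. Its weights have total size $O(T^C)$. Each branch consists of at most two fixed excursions and three resting stretches, so Eq. (11) gives $J(\omega)\le Ce^{(\varepsilon-\lambda)T}$. This proves statement 1 for large $T$.

Finally, $\|\mathcal L^\ell(1-\Pi)\|\le Ce^{-R\ell}$, so
$$\mathcal Z(\theta)=\mathcal L^Te^{(1-\theta)\tau W}\Pi+O(T^Ce^{-R\ell}).$$
The generalized eigenspaces with $w<w_l$ have total dimension at most $l-1$. Discarding them, we find on $\operatorname{Re}\theta=2$ that
$$s_l(\mathcal Z)\le CT^C\big(e^{-w_l(T+\tau)}+e^{-R\ell}\big).$$
Since $T+\tau\ge(2-2\kappa)T$, our choices of $\kappa$ and $R$ give statement 3 for large $T$. ∎

## V. From volume contraction to exponential growth

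We now prove Theorem 1. We may assume $\bar\sigma<\infty$. Constants $C$ may depend on $\varepsilon$, but never on $n$, the network, $t$ or $\theta$.

**Choice of dimension.** For $m=dr$, put $\bar w=\frac1m\sum_{l\le m}w_l$. We first choose $r$ so that

$$\frac1m\sum_{j\le r}\sum_{i\le d}(\alpha_j+g_i)\le\bar w+\varepsilon.\tag{17}$$

To see that this is possible, note that every sum $\alpha_j+g_i$ smaller than $\alpha_r$ has $j\le r$. Consequently,
$$\sum_{l\le m}w_l\ge\sum_{j\le r}\sum_{i\le d}\min(\alpha_j+g_i,\alpha_r).$$
With $g=\max_ig_i$, the left side of Eq. (17) thus exceeds $\bar w$ by at most
$$\frac gr\,\#\{j\le r:\alpha_j>\alpha_r-g\}.$$
The number of $\alpha_j\le u$ counts lattice points in a simplex, so it is asymptotic to a positive multiple of $u^d$. The excess therefore tends to zero as $r\to\infty$.

Fix such an $r$, and apply Lemma 3. Fix $h$ so that $P_h$ includes the indices of $\alpha_1,\dots,\alpha_r$. All these choices are made before the network is given. Concatenations of the listed branches have their orbits in one compact subset of $\mathcal N$, where we apply Lemma 1.

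**Adding the network.** Divide time into windows of length $T$. Let $U^{(j)}_\omega(x,y)$ be the transverse propagator over window $j$ along the branch $\omega$, and put
$$\mathcal Z_j(\theta)=\sum_\omega\mathcal T\big[\omega,c_\omega(\theta)U^{(j)}_\omega\big].$$
Let $\Sigma_j$ be the amount spent in that window. Telescoping Eq. (4) and applying Eq. (13) gives

$$\|\mathcal Z_j(\theta)-\mathbb 1_N\otimes\mathcal Z(\theta)\|_1\le CN\Sigma_j\qquad(0\le\operatorname{Re}\theta\le2).\tag{18}$$

For $t=kT$ and $M=Nm$, define
$$\mathcal M(\theta)=P_h\mathcal Z_k(\theta)\cdots\mathcal Z_1(\theta)P_h,\qquad \varphi(\theta)=\frac1{Mt}\ln\big\|{\wedge^M}\mathcal M(\theta)\big\|.$$
The norm of the exterior power is the product of the $M$ largest singular values. It is submultiplicative, and it bounds the modulus of any product of $M$ eigenvalues.

The matrix $\wedge^M\mathcal M(\theta)$ is entire and bounded on the strip $0\le\operatorname{Re}\theta\le2$. Hadamard's three-lines theorem gives

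$$2\varphi(1)\le\sup_{\operatorname{Re}\theta=0}\varphi+\sup_{\operatorname{Re}\theta=2}\varphi.\tag{19}$$

**The center of the strip.** By Lemma 3 and Eq. (14), $\mathcal M(1)=P_h\mathcal T[\omega_0^t,G]P_h$ with $G(0)=U_t(p)$. Equation (15) assigns $Nd$ eigenvalues to each $\alpha_j$. Their product has modulus
$$e^{-Nd(\lambda+\alpha_j)t}\,|\det U_t(p)|\ \ge\ \exp\Big[-Nt\sum_i(\alpha_j+g_i)-KNt\bar\sigma_t\Big],$$
where we used Eq. (5). Multiplying over $j\le r$ and applying Eq. (17) yields

$$\varphi(1)\ge-\bar w-\varepsilon-C\bar\sigma_t.\tag{20}$$

**The right edge.** Mirsky's inequality [16] states that
$$\sum_i|s_i(Z)-s_i(Z')|\le\|Z-Z'\|_1.$$
It extends from matrices to trace-class operators by finite-rank approximation. The function $s\mapsto\ln\max(s,e^{(\varepsilon-2w_m)T})$ is Lipschitz, with a constant independent of the network. Each singular value of $\mathcal Z$ occurs $N$ times in $\mathbb 1_N\otimes\mathcal Z$. Lemma 3 and Eq. (18) therefore give
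$$\ln\|{\wedge^M}\mathcal Z_j\|\le M(\varepsilon-2\bar w)T+CN\Sigma_j\qquad(\operatorname{Re}\theta=2).$$
Summing over the windows,

$$\sup_{\operatorname{Re}\theta=2}\varphi\le-2\bar w+\varepsilon+C\bar\sigma_t.\tag{21}$$

When Eqs. (20) and (21) are inserted into Eq. (19), the terms in $\bar w$ cancel. Since $\|{\wedge^M}\mathcal M\|\le\|\mathcal M\|^M$, we obtain

$$\sup_{\operatorname{Re}\theta=0}\|\mathcal M(\theta)\|\ge e^{-(3\varepsilon+C\bar\sigma_t)t}.\tag{22}$$

**Returning to real trajectories.** Use Eq. (14) to expand $\mathcal M$ over concatenations of $k$ listed branches. The suprema of their weights sum to at most $e^{\varepsilon t}$. For each concatenation $(X,Y)$, put
$$G(x,y)=\partial_xX(x,y)\;U_t\big(\chi(X(x,y),y)\big).$$
The number of blocks of $\mathcal M$ is fixed. Each block is a sum of Taylor coefficients of products $c\,X^aY^{b'}G$, where $c$ is the weight. By Eq. (22), the Leibniz rule and Cauchy's estimate, some $G$ has a Taylor coefficient, of degree at most $h$ in each variable, with norm at least
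$$\Delta_t=C^{-1}e^{-(4\varepsilon+C\bar\sigma_t)t}.$$
Pair this $G$ with two unit vectors to obtain a scalar function $\phi$ with such a coefficient. By Eq. (4), $|\phi|\le K^t$ on the unit polydisc.

Let $I=[-\frac12,\frac12]^d$, and let $\phi_D$ be the Taylor polynomial of $\phi$ of degree $D$ in each variable. On $I$,
$$|\phi-\phi_D|\le CK^t2^{-D}.$$
Since $\bar\sigma_t$ is bounded, we can take $D$ proportional to $t$ so that this error is at most $e^{-t}\Delta_t$.

For polynomials of degree at most $D$ on a unit interval, the Markov and Nikolskii inequalities [17] state that $\|P'\|_\infty\le2D^2\|P\|_\infty$ and $\|P\|_\infty\le CD^2\|P\|_{L^1}$. Applying them in each variable gives
$$\Delta_t\le CD^{2d(h+1)}\int_I|\phi_D|.$$
It follows that $\int_I\|G\|\ge e^{-o(t)}\Delta_t$.

By Eq. (8), the map $(x,y)\mapsto\chi(X(x,y),y)$ is injective. It sends $I$ onto a set $V_t\subset V$, with Jacobian comparable to $|\partial_xX|$. Changing variables, and using Eq. (11) and Lemma 3, we find

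$$\int_{V_t}\|U_t(s)\|\,ds\ge e^{-(4\varepsilon+C\bar\sigma_t+o(1))t},\qquad \operatorname{vol}V_t\le Ce^{(2\varepsilon-\lambda)t}.$$

Hölder's inequality now gives
$$\frac1t\ln\|U_t\|_{L^q(V_t)}\ge\Big(1-\frac1q\Big)\lambda-6\varepsilon-C\bar\sigma_t-o(1).$$
For $t-T\le t'\le t$, we have $\|U_t\|\le C\|U_{t'}\|$ on $V_t$, so the bound extends to all times. Renaming $\varepsilon$ proves Eq. (7). The last assertion of the theorem follows with $\varepsilon=\lambda/8$ and $\sigma_*=\lambda/(8C_\varepsilon)$. ∎

## VI. Roughness of planar tangles

It remains to show that familiar oscillators have rough tangles. Near a saddle with positive multipliers, an analytic area-preserving map has the convergent normal form [18]

$$(x,y)\mapsto\big(x\,\Lambda(xy),\ y/\Lambda(xy)\big),\qquad \Lambda(u)=\mu(1+\beta u+\cdots).\tag{23}$$

The coefficient $\beta$ is a classical obstruction to smoothness of the invariant directions [19].

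**Proposition 2.** *Consider an analytic family of planar diffeomorphisms. Suppose that a saddle fixed point and a transverse homoclinic orbit persist over a connected open set $\mathcal P$ of parameters. Assume one of the following.*

1. *At some point of $\mathcal P$, the map has the form (23) with $\beta\ne0$.*
2. *At a boundary point of $\mathcal P$, near which the family is analytic, the orbit becomes a homoclinic tangency. The saddle persists there, and its multipliers satisfy $\mu_1\mu_2^j\ne1$ and $\mu_1^j\mu_2\ne1$ for all $j\ge1$.*

*Then the tangle is rough outside a relatively closed subset of $\mathcal P$ of measure zero. In the first case, this subset does not contain the given point.*

*Proof.* Use a chart that straightens the local manifolds and depends analytically on the parameters. For large $k$, write $z_k=(0,y_k)$, and let $\rho_k$ be the slope $dy/dx$ of $E^u(z_k)$. Write
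$$f(0,y)=(0,f_s(y)),\qquad Df(0,y)=\begin{pmatrix}f_{11}&0\\f_{21}&f_{22}\end{pmatrix}.$$
The slopes satisfy $f_{11}\rho_{k+1}=f_{21}+f_{22}\rho_k$, with the coefficients evaluated at $y_k$, and they tend to zero.

Call a parameter *exceptional* if some analytic germ $\rho$ has $\rho(y_k)=\rho_k$ for all large $k$. If the first roughness condition fails for $\xi=\xi_1dx+\xi_2dy$, then the parameter is exceptional. Indeed, $\xi_2\not\equiv0$, and $\rho=-\xi_1/\xi_2$ has no pole because $\rho_k\to0$.

By the identity theorem, such a germ satisfies

$$\rho=\mathcal K\rho-f_{21}/f_{22},\qquad \mathcal K\rho=(f_{11}/f_{22})\,\rho\circ f_s.\tag{24}$$

This equation extends $\rho$ to a fixed small disc that $f_s$ maps strictly inside itself. On the Hardy space of that disc, $\mathcal K$ is trace class.

Fix $y_k$ in the disc, and consider the linear map
$$(\rho,\tau)\mapsto\big(\rho-\mathcal K\rho+\tau f_{21}/f_{22},\ \ \rho(y_k)-\tau\rho_k\big),\qquad\tau\in\mathbb C.$$
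A kernel vector with $\tau=0$ vanishes at $y_k,y_{k+1},\dots$, so it is zero. The kernel is therefore nontrivial exactly at exceptional parameters. The map is the identity plus a trace-class operator, so these parameters are locally the zeros of an analytic Fredholm determinant. They either fill $\mathcal P$ or form a relatively closed null set.

It suffices to find one parameter that is not exceptional. In the first case, Eq. (24) reads $\rho(y)=\mu^2\rho(y/\mu)+\beta y^2$. The coefficient of $y^2$ shows that there is no solution.

In the second case, $1-\mathcal K$ is invertible at the boundary point, since the nonzero eigenvalues of $\mathcal K$ are $\mu_1\mu_2^{j-1}$ for $j\ge0$. Nearby, the solution of Eq. (24) is unique and continuous in the parameters. Carried along $W^s$ to the homoclinic point, it defines a line that stays transverse to $W^s$. Close to the tangency, this line cannot be $E^u$.

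In the plane, the second roughness condition is the first condition for $f^{-1}$. The same argument applies to it. ∎

**Duffing oscillators.** At $\delta=\gamma=0$, put $x=(u-v)/\sqrt2$ and $\dot x=(u+v)/\sqrt2$ in Eq. (6). The energy becomes $uv+(u-v)^4/16$, with normal form $uv+\frac38(uv)^2+\cdots$. Thus $\beta\ne0$ for the period map.

For $\delta=0$ and small $\gamma\ne0$, the map still preserves area and has $\beta\neq0$. It also has a transverse homoclinic orbit, by Melnikov's method [20]. The tangle is therefore rough for each $\Omega>0$, each sufficiently small $\gamma\ne0$, and all damping that is small enough given $\Omega$ and $\gamma$. Proposition 1 and Theorem 1 then apply to the same oscillator. Its saddle orbit can be stabilized at vanishing cost, but the surrounding tangle cannot.

**Hénon maps.** The map $(x,y)\mapsto(a-by-x^2,x)$ has a hyperbolic horseshoe for $b>0$ and $a>(5+2\sqrt5)(1+b)^2/4$ [21]. Its homoclinic orbits persist throughout this simply connected region.

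At $b=1$, displacements from the fixed point $x=y=-1-\sqrt{1+a}$ obey
$$x_{t+1}+x_{t-1}=c\,x_t-x_t^2,\qquad c=\mu+\mu^{-1}>2.$$
In normal-form coordinates $(u,v)$, matching quadratic terms gives
$$x=u+v-\frac{u^2+v^2}{(c-2)(c+1)}+\frac{2uv}{c-2}+\cdots.$$
Matching the coefficient of $u^2v$ then gives
$$\beta(\mu-\mu^{-1})=-\frac{2(2c+1)}{(c-2)(c+1)}\ne0.$$
The tangle is thus rough on an open subset of this region with full measure.

## VI. Discussion

We have shown that a rough homoclinic tangle imposes a positive coupling cost per node on all open-loop networks in classes (a)–(c). Noncommuting Laplacians, random switching and large network size may improve on the design of Zhang and Strogatz [3], but within these classes they cannot make mean-square stability free. Proposition 1 shows that the instability of a single orbit does not account for this cost. It arises because one schedule must serve many trajectories whose stable and unstable directions vary irregularly.

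The theorem has three main limitations. First, it bounds mean-square and worst-case growth, and the proof locates that growth on exponentially small sets of initial states. It does not bound the exponent of a typical trajectory. A cheap network might therefore synchronize almost every trajectory while remaining prone to bubbling [22].

Second, autonomous flows such as the Lorenz and Rössler systems are not covered. Their neutral phase direction destroys the compactness of the operator $\mathcal L$.

Third, the proof gives no useful numerical value of $\sigma_*$. Now that the optimal budget is known to be positive, it is natural to ask how far it lies below the static threshold, and whether approaching it requires noncommuting Laplacians.
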